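\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Convex Learning at the Cost of One Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devices that learn from heterogeneous data usually average their models again and again. With $m$ devices and $d$ parameters, the best published bound for minimizing a general sum of convex losses to high accuracy is of order $md^2$ bits. It comes from the cutting-plane approach of Tsitsiklis and Luo, in which every device sends about $d$ vectors.

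We show that nonlinear aggregation removes almost all of this traffic. On a shared broadcast channel, our protocol reaches accuracy $\epsilon$ with $\tilde O((md+d^2)\log(1/\epsilon))$ bits in total. The losses may be arbitrary bounded convex functions on an arbitrary convex body. No smoothness, strong convexity or similarity between devices is assumed. We also show that $\Omega(md\log(1/\epsilon))$ bits are necessary, already for computing a single average. This determines the communication complexity of convex optimization up to polylogarithmic factors whenever $m\ge d$. On a time-varying network, the protocol takes $\tilde O((\tau_{\rm avg}+d\,\tau_{\rm flood})\log(1/\epsilon))$ rounds, so the averaging time $\tau_{\rm avg}$ is no longer multiplied by the number of optimization steps.
\end{abstract}

\section{Introduction}
Sensors, vehicles and phones collect data that differ from one device to the next, and they often share a slow radio channel. Training a common model on such data is limited by how much the devices can transmit.

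Standard methods aggregate linearly. In each iteration every device contributes a model or a gradient to an average, so the traffic is the \emph{product} of the number of devices and the number of iterations. Heterogeneous data force many iterations~\cite{AS}. Yang, Du, Wibisono and Baker~\cite{AIMS} asked whether a nonlinear rule can do better. Their AIMS framework averages in a mirror space, and they proposed adapting the convexity of the mirror function to the disagreement between devices. In AIMS, however, every device still transmits in every iteration, and the error bound decays only polynomially.

The underlying question goes back to Tsitsiklis and Luo~\cite{TL}: how many bits does it take to minimize a sum of convex functions? Their cutting-plane approach gives $\tilde O(md^2)$ bits at inverse-polynomial accuracy. Better bounds are known for special problems such as least squares and linear programming~\cite{VWW,GLP}. For general losses that each depend on all $d$ parameters, $\tilde O(md^2)$ is, to our knowledge, still the best published bound, even with broadcast~\cite{GLP}.

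We replace the product by a \emph{sum}: about $m+d$ vectors suffice in place of $md$. Our framework is called SOLO (Single-speaker Optimization with LOwer models). In an ordinary step only one device sends a vector, and its message is aggregated through a hinge function. A linear sum over all devices is needed only once each time the error bound is halved.

Our \textbf{main contributions} are the following.
\begin{itemize}
\item SOLO minimizes any sum of bounded convex losses with $\tilde O((md+d^2)\log(1/\epsilon))$ bits (Theorem~\ref{thm:main}). This saves a factor $\min\{m,d\}$, up to logarithms.
\item For $m\ge d$ this is optimal up to logarithms among all randomized protocols (Theorem~\ref{thm:lower}). In this range, general convex learning is as cheap as averaging once.
\item On time-varying networks, logarithmically many linear averages suffice. All other aggregation is done by taking maxima (Corollary~\ref{cor:net}).
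\end{itemize}

Section~\ref{sec:problem} states the problem and the ideas behind the method. Section~\ref{sec:design} specifies SOLO, Section~\ref{sec:analysis} gives the results, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation and Motivation}\label{sec:problem}
\subsection{Problem Formulation}
A convex body $\W\subset\RR^d$ is known to everyone. Device $i$ privately knows a convex loss $f_i$ on $\W$. The goal is to find $z\in\W$ with
\begin{equation}
F(z)\le F^*+\epsilon,\qquad F=\sum_{i=1}^m f_i,\quad F^*=\inf_\W F .
\end{equation}

Our main model is the \emph{blackboard model} of communication complexity, which describes a shared channel. Devices speak one at a time and everyone hears them. The transcript determines the next speaker and the final output. Local computation is free. The cost is the worst-case total number of bits, including the bits used to decide who should speak. The notation $\tilde O$ hides powers of $\log(md)$ and $\log\log(1/\epsilon)$.

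\subsection{Motivation}
Sampling one gradient works badly under heterogeneity. Let $m$ be odd, let $f_i(x)=(-1)^ix$ for $i<m$, and let $f_m(x)=\Delta|x-\frac12|$ with $\Delta$ tiny. Only device $m$ matters, yet its gradient is the smallest. If each of the other devices first subtracts its own linear part, device $m$ stands out.

SOLO extends this example to all convex losses through three observations. Let $x^\circ$ be a near-optimal point.

First, suppose device $i$ holds an affine function $\ell_i\le f_i$, which we call its \emph{lower model}. For any subgradient $g_i$ of $f_i$ at any point $x$,
\begin{equation}\label{eq:onesided}
\ip{g_i-\nabla\ell_i}{x^\circ-x}\le f_i(x^\circ)-\ell_i(x^\circ).
\end{equation}
The corrected gradients may be very large. But if the lower models are nearly tight at $x^\circ$, their total \emph{positive} part in the direction of $x^\circ$ is small.

Second, large corrected gradients are therefore informative. Penalizing the positive part of a sampled one removes probability mass from a distribution over candidate solutions, while it rarely harms $x^\circ$. Thus a step either has low variance or helps to locate $x^\circ$.

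Third, the lower models need to be nearly tight only at the single point $x^\circ$. Their sum is a public affine function, so we can discard the points where it is too low. No uniform approximation of $F$ is ever required.

\section{The SOLO Framework}\label{sec:design}
\subsection{Overview}
SOLO runs in epochs. Between epochs, device $i$ holds its lower model $\ell_i$. Everyone knows a convex body $K\subset\W$, the sum $\ell=\sum_i\ell_i$, a point $z\in\W$, and two numbers $U$ and $\Delta$.

\begin{definition}[Valid State]
The state is \emph{valid} if $F(z)\le U$ and if, on all of $K$, we have $\ell_i\le f_i$ for every $i$ and $|\ell-U|\le\Delta$.
\end{definition}

Given $\epsilon,\delta\in(0,1)$, the parameters are
\begin{align*}
\lambda&=1/64, & \gamma&=c_0\lambda/12,\\
\Lambda&=\lceil C_1d\ln(2d)\rceil, & H&=\gamma\Lambda/4,\\
N&=\lceil\log_2(320m/(\epsilon\delta))\rceil, & J&=\ln(4N/\delta),\\
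T&=\lceil C_2\Lambda J\rceil, & \eta&=\Lambda/T .
\end{align*}
Here $c_0$ is the constant of Lemma~\ref{lem:lc}, and $C_1,C_2$ are sufficiently large absolute constants. We write $\LL=\ln(mdN/\delta)$.

During an epoch, everyone maintains a log-concave density $\pi_t$ on $K$, starting from the uniform one. Let $x_t$ be its mean and $\Sigma_t$ its covariance. Put
\[
\|v\|_t=\|\Sigma_t^{1/2}v\|_2,\qquad
\|x\|_t^*=\|\Sigma_t^{-1/2}x\|_2,
\]
and $E_t=\{x:\|x-x_t\|_t^*\le\Lambda\}$. Algorithm~\ref{alg} uses the following two operations.

\smallskip\noindent\textbf{Step.}
Device $i$ computes an affine function $\ell_{i,t}\le f_i$ that equals $f_i$ at the interior point $x_t$. It sets
\[
v_{i,t}=(\nabla\ell_{i,t}-\nabla\ell_i)/\Delta .
\]
It announces the least integer $k\ge0$ for which its \emph{score} $\sigma_{i,t}=2^k/m$ is at least $\|v_{i,t}\|_t$. Let $s_t=1/\sum_i\sigma_{i,t}\le1$. The step weight $a_t$ is any public number in $[(1-\lambda)s_t,s_t]$. On the blackboard we take $a_t=s_t$.

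Device 1 draws and announces an index $I$ with $\Pr(I=i)=s_t\sigma_{i,t}$. Device $I$ broadcasts a rounded vector $e_t$ satisfying
\begin{equation}\label{eq:round}
\|e_t-v_{I,t}/\sigma_{I,t}\|_t\le\gamma/(2\Lambda).
\end{equation}
Let $u_+=\max\{u,0\}$, $\psi(u)=u+\lambda u_+$ and $r=\nabla\ell/\Delta$. Everyone updates $\pi_{t+1}\propto\pi_te^{-h_t}$, where
\begin{equation}\label{eq:update}
h_t(x)=\eta\big[a_t\ip r{x-x_t}+\psi(\ip{e_t}{x-x_t})\big].
\end{equation}
Since $h_t$ is convex, $\pi_{t+1}$ is log-concave. Without the hinge, this is mirror descent with the entropic barrier~\cite{BE}. The hinge reshapes the mirror function in the directions where the devices disagree.

\smallskip\noindent\textbf{Refresh.}
With $A=\sum_{t<T}a_t$, set
\[
z^+=\frac1A\sum_{t<T}a_tx_t,\qquad
\bar\ell_i=\frac1A\sum_{t<T}a_t\ell_{i,t},
\]
and $K'=K\cap E_0\cap\dots\cap E_{T-1}$. Let $p_0,\dots,p_d$ be the vertices of a simplex of maximum volume in $K'$, chosen by a fixed rule. Device $i$ sends $d+2$ numbers:
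\begin{itemize}
\item the values $(\bar\ell_i-\ell_i)(p_j)/\Delta$, each rounded to the nearest multiple of $1/(8m(d+1))$;
\item the value $(f_i-\ell_i)(z^+)/\Delta$, rounded up to a multiple of $1/(8m)$.
\end{itemize}
Let $w_i$ be the affine function interpolating the first $d+1$ rounded numbers, and let $y_i$ be the last one. The new state consists of $z^+$ and
\begin{align*}
\ell_i^+&=\ell_i+\Delta\big(w_i-\tfrac1{16m}\big),\qquad \Delta^+=\Delta/2,\\
U^+&=\ell(z^+)+\Delta\textstyle\sum_iy_i,\\
K^+&=\{x\in K':|\ell^+(x)-U^+|\le\Delta^+\}.
\end{align*}

\smallskip\noindent\textbf{Aborting.}
Two rules bound the worst-case cost. A \emph{range abort} occurs if an unrounded number in a refresh exceeds $Q=3\Lambda/\gamma$ in absolute value. A \emph{volume abort} occurs as soon as a newly formed set $K$, $K'$ or $K^+$ has volume at most $e^{-Nd}\vol\W$. In either case the protocol stops and returns the current $z$.

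\begin{algorithm}[t]
\caption{SOLO, as run by every device}\label{alg}
\begin{algorithmic}[1]
\STATE Set $K=\W$, $\ell_i=0$, $U=\Delta=m$, and fix $z\in\W$.
\WHILE{$\Delta>\epsilon/2$}
\STATE Begin an epoch with $\pi_0$ uniform on $K$.
\FOR{$t=0$ to $T$}
\IF{$\vol(K)\sup\pi_t>e^H$}
\STATE \emph{Shrink:} set $K\leftarrow K\cap E_t$ and end the epoch.
\ELSIF{$t<T$}
\STATE Perform a \emph{step}.
\ELSE
\STATE Perform a \emph{refresh}.
\ENDIF
\ENDFOR
\ENDWHILE
\STATE Return $z$.
\end{algorithmic}
\end{algorithm}

\section{Analytical Results}\label{sec:analysis}
We first state our assumption, then analyze one epoch and derive the main theorem. We then compare with earlier work and verify optimality. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[h]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline
$K$ & Remaining candidate solutions\\
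$\ell_i,\ \ell$ & Lower model of device $i$, and the sum of all of them\\
$U,\ \Delta$ & Upper bound on $F(z)$, and current error scale\\
$\pi_t,\ x_t,\ E_t$ & Public density, its mean, and its ellipsoid\\
$\sigma_{i,t},\ s_t$ & Score, and reciprocal of the total score\\
$T,\ 2N$ & Bounds on steps per epoch and on epochs\\
$\LL$ & Logarithmic factor $\ln(mdN/\delta)$\\\hline
\end{tabular}
\end{table}

\subsection{Assumptions}
\begin{assumption}[Bounded Convex Losses]\label{ass}
Each $f_i$ is convex on $\W$ and takes values in $[0,1]$.
\end{assumption}
Convex Lipschitz losses on a bounded domain, in any norm, satisfy this after local shifts and a common rescaling. The Lipschitz constant then enters only through $\log(1/\epsilon)$.

\subsection{Proof under Bounded Convex Losses}
\begin{lemma}\label{lem:valid}
Every epoch starts in a valid state. Moreover, a refresh gives
\begin{equation}\label{eq:refresh}
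\begin{gathered}
\bar\ell_i-\tfrac{\Delta}{8m}\le\ell_i^+\le\bar\ell_i\quad\text{on }K',\\
F(z^+)\le U^+\le F(z^+)+\Delta/8 .
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Every point of $K'$ has barycentric coordinates in $[-1,1]$ with respect to $p_0,\dots,p_d$. Otherwise, exchanging it for a vertex would enlarge the simplex. Rounding therefore changes the interpolant by at most $1/(16m)$ on $K'$. This proves the first line of~\eqref{eq:refresh}, and the second is immediate. Since $\bar\ell_i\le f_i$, the refreshed state is valid. The initial state is valid, and shrinking $K$ preserves validity.
\end{proof}

\begin{lemma}\label{lem:lc}
There are absolute constants $c_0\in(0,1]$ and $C$ such that the following hold. Let $\pi$ be a log-concave density on $\RR^d$ with mean $\mu$ and covariance $\Sigma$.
\begin{itemize}
\item[(a)] If $u$ is affine with mean $0$ and standard deviation $\sigma$ under $\pi$, then $\Pr(|u|>t\sigma)\le e^{1-t}$ and $\EE u_+\ge c_0\sigma$.
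\item[(b)] $\sqrt{\det\Sigma}\,\sup\pi\le(C\sqrt d)^d$.
\item[(c)] $\pi(x)\le(\sup\pi)\exp\big(6d-\|\Sigma^{-1/2}(x-\mu)\|_2\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
These are standard facts; see Appendix~\ref{app:lc}.
\end{proof}

The next lemma is the core of the argument. It says that each epoch makes progress without losing a given near-optimal point.

\begin{lemma}[One Epoch]\label{lem:epoch}
Consider an epoch that starts in a valid state.
\begin{itemize}
\item[(a)] A shrink reduces $\vol K$ by a factor of at least $e^d$.
\item[(b)] Fix $x^\circ\in K$ with $F(x^\circ)\le F^*+\lambda\Delta$. With probability at least $1-e^{-J}$, there is no range abort and $x^\circ$ belongs to every set $E_t$, $K'$, $K^+$ formed in the epoch.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:epoch}.
\end{proof}

\begin{theorem}[Communication]\label{thm:main}
Under Assumption~\ref{ass}, SOLO returns $z$ with $F(z)\le F^*+\epsilon$ with probability at least $1-\delta$. It always uses
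\[
O\Big((md+d^2)\,\LL^3\log\frac{2m}{\epsilon\delta}\Big)
\]
bits. Each device takes part in at most $N$ refreshes, and only $O(d\LL^2N)$ other vectors are sent by all devices together.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Now suppose that devices communicate only with their neighbors in a time-varying graph, as in~\cite{AIMS}. In each round a device may send $O(d)$ real numbers. Let $\tau_{\rm flood}$ bound the number of rounds that flooding takes, from any device and any starting time. Let $\tau_{\rm avg}$ be such that any $\tau_{\rm avg}$ consecutive doubly stochastic gossip matrices halve the Euclidean distance to consensus. The devices know $m$ and these two bounds.

\begin{corollary}[Time-Varying Networks]\label{cor:net}
With probability at least $1-2\delta$, all devices obtain the same $\epsilon$-optimal point in
\[
O\Big(\big(\tau_{\rm avg}\LL+d\,\tau_{\rm flood}\LL^3\big)\log\frac{2m}{\epsilon\delta}\Big)
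\]
rounds.
\end{corollary}
\begin{proof}
We implement a step by exponential races~\cite{MS}. Device $i$ draws a standard exponential variable $Z_i$. For $\tau_{\rm flood}$ rounds, everyone forwards the largest value of $\sigma_{i,t}/Z_i$ seen so far. The winner is $i$ with probability $s_t\sigma_{i,t}$, and its vector $e_t$ can travel with its value.

The reciprocal of the winning value is exponential with mean $s_t$. Averaging it over $O(\LL)$ additional races estimates $s_t$ within a factor $1\pm\lambda/2$, except with probability $\delta/(2NT)$. Multiplying the estimate by $1-\lambda/2$ gives an admissible $a_t$. There are at most $2NT$ steps. So, except with probability $\delta$, the run coincides with a run of Algorithm~\ref{alg} that replaces any inadmissible weight by $s_t$.

A refresh needs only the coordinatewise sums of the messages. After scaling, the entries are integers of size polynomial in $m$ and $d$. In $O(\tau_{\rm avg}\LL)$ gossip rounds, their averages are known with error below $1/(2m)$, which determines the sums exactly. Abort flags are flooded.
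\end{proof}

The maximum is the $p\to\infty$ limit of the power means studied in~\cite{AIMS}, and it can be far faster than the linear mean. For two equal cliques joined by one edge, $\tau_{\rm flood}=3$, whereas the Metropolis weights of~\cite{AIMS} give $\tau_{\rm avg}=\Theta(m^2)$.

The logarithmic dependence on $1/\epsilon$ also yields exact solutions of discrete problems.

\begin{corollary}[Submodular Losses]
Suppose device $i$ holds a submodular function $g_i:2^{[d]}\to\mathbb Z\cap[-M,M]$. An exact minimizer of $\sum_ig_i$ can be found with probability at least $2/3$ using $\tilde O((md+d^2)\log(2M))$ bits.
\end{corollary}
\begin{proof}
The Lov\'asz extension $\hat g_i(x)=\EE\,g_i(\{j:x_j\ge\theta\})$, with $\theta$ uniform on $[0,1]$, is convex on $[0,1]^d$. Apply Theorem~\ref{thm:main} to $(\hat g_i+M)/(2M)$ with $\epsilon=1/(12M)$ and $\delta=1/6$. On success, a random threshold set of $z$ has expected excess value at most $1/6$. By integrality, it is optimal with probability at least $5/6$.
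\end{proof}

\subsection{Comparison to Previous Work}
Table~\ref{tab:compare} counts transmitted vectors of length $d$, omitting logarithms and network factors. Here $\bar\epsilon=\epsilon/m$ is the accuracy for the average loss. The first four rows assume a unit Lipschitz constant and a unit radius, and $\kappa\ge2$ is the degree of uniform convexity of the mirror function. The last two rows need only Assumption~\ref{ass}.

\begin{table}[h]
\caption{Vectors sent to minimize nonsmooth convex losses}\label{tab:compare}
\centering
\begin{tabular}{|l|c|}\hline
Method & Vectors\\\hline
AIMS, bound stated in~\cite{AIMS} & $m^2/\bar\epsilon^{\,\kappa}$\\
Optimal gossip methods~\cite{Scaman,Kov} & $m/\bar\epsilon$\\
Stochastic subgradient descent & $1/\bar\epsilon^{\,2}$\\
Variance reduction with smoothing~\cite{WS} & $m+\sqrt m/\bar\epsilon$\\
Cutting planes~\cite{TL,GLP} & $md$\\
SOLO & $m+d$\\\hline
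\end{tabular}
\end{table}

Sampling methods remain preferable at low accuracy. At high accuracy, the closest result is that of Ghadiri et al.~\cite{GLP}. In the blackboard model they use $\tilde O(\sum_id_i^2)$ bits, up to precision factors, when $f_i$ depends on $d_i$ coordinates. For a shared model, $d_i=d$, and their bound is $\tilde O(md^2)$.

On time-varying networks with condition number $\chi$, Kovalev et al.~\cite{Kov} obtain $O(\chi/\bar\epsilon)$ rounds. Cutting planes over gossip give $\tilde O(d\,\tau_{\rm avg})$ rounds. Corollary~\ref{cor:net} does not conflict with the lower bound in~\cite{Kov}, whose instance has growing dimension and a network on which flooding is also slow.

Several ingredients have precedents. Subtracting stored gradients is the idea of variance reduction~\cite{JZ}. Choosing clients by the size of their updates appears in~\cite{CHR}. Continuous exponential weights are the mirror descent of~\cite{BE}, and the volume argument is classical for cutting planes. What we add is the combination of the one-sided bound~\eqref{eq:onesided}, the hinge in~\eqref{eq:update}, and the restriction to the slab $|\ell-U|\le\Delta$. Together they make variance reduction work with no condition number.

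\subsection{Verification of Optimality}
Alistarh and Korhonen~\cite{AK} proved a related lower bound for point-to-point messages. We need one that allows broadcast.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\W=[-1,1]^d$ and $f_i(x)=\|x-\xi_i\|_2^2/(4d)$, with private vectors $\xi_i\in\W$. Any randomized blackboard protocol that returns an $\epsilon$-optimal point with probability at least $2/3$ on all such inputs uses at least
\[
\frac{md}2\log_2\frac1{186\,\epsilon}-\log_26
\]
bits.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The minimizer here is the average of the $\xi_i$. For $m\ge d$ and $\epsilon$ below an absolute constant, Theorems~\ref{thm:main} and~\ref{thm:lower} show that general convex optimization and averaging both have complexity $\tilde\Theta(md\log(1/\epsilon))$.

\section{Conclusion}\label{sec:conclusion}
Heterogeneous convex learning does not require repeated contributions from every device. Logarithmically many full averages suffice, together with $\tilde O(d\log(1/\epsilon))$ individual vectors that are selected and aggregated nonlinearly.

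The result has three limits. We prove optimality only for $m\ge d$. We count communication and do not analyze local running time. Finally, the bit bound charges a broadcast once, and we do not know whether it holds when every recipient must be addressed separately.

\appendices
\section{Proof of Lemma~\ref{lem:lc}}\label{app:lc}
We use three facts from~\cite[Section 5]{LV}: the tail bound in (a), statement (b), and the fact that a halfspace containing the mean has probability at least $1/e$.

The tail bound gives $\EE u^4=O(\sigma^4)$. By H\"older's inequality,
\[
2\EE u_+=\EE|u|\ge\sigma^3/(\EE u^4)^{1/2},
\]
which completes (a).

For (c), change coordinates so that $\mu=0$ and $\Sigma=I$. Let $M=\sup\pi$, let $x\ne0$, and put $P=\{y:\ip yx\ge0\}$. By the tail bound, the halfspace $(x+P)/2$ has probability at most $e^{1-\|x\|_2/2}$. By log-concavity, its probability is at least
\[
2^{-d}\int_P\sqrt{\pi(x)\pi(y)}\,dy\ge2^{-d}e^{-1}\sqrt{\pi(x)/M}.
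\]
Hence $\pi(x)\le M4^de^{4-\|x\|_2}$, which implies (c). \qed

\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
At a shrink, $\sup\pi_t>e^H/\vol K$. By Lemma~\ref{lem:lc}(b),
\[
\vol E_t\le(2\Lambda)^d\sqrt{\det\Sigma_t}
\le(2C\Lambda\sqrt d)^de^{-H}\vol K .
\]
This is at most $e^{-d}\vol K$ when $C_1$ is large, which proves (a).

For (b), divide all functions and $U$ by $\Delta$, so that $\Delta=1$. Let $b_t$ be the indicator of the event $\sigma_{I,t}=1/m$. We begin with the effect of one step on the density.

\subsection{Effect of One Step}
Validity gives $\|r\|_t\le1$. By~\eqref{eq:round}, $\|e_t\|_t\le2$. If $b_t=0$, minimality of the score gives $\|v_{I,t}\|_t>\sigma_{I,t}/2$, and so $\|e_t\|_t\ge1/4$.

Under $\pi_t$, the linear parts of $h_t$ have mean zero. Lemma~\ref{lem:lc}(a) therefore gives
\[
\EE_{\pi_t}h_t\ge\tfrac14\eta\lambda c_0(1-b_t)=3\gamma\eta(1-b_t).
\]
Its tail bound also gives $\EE_{\pi_t}[h_t^2e^{|h_t|}]=O(\eta^2)$ for small $\eta$. This is at most $\gamma\eta$ when $C_2$ is large. Using $e^{-h}\le1-h+h^2e^{|h|}$ and $3\gamma\le\lambda$, we obtain
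\begin{equation}\label{eq:gain}
-\ln\EE_{\pi_t}e^{-h_t}\ge\eta(2\gamma-\lambda b_t).
\end{equation}

Next, $|h_t(x)|\le4\eta\|x-x_t\|_t^*\le\|x-x_t\|_t^*$. By Jensen's inequality, $\EE_{\pi_t}e^{-h_t}\ge e^{-2\eta\lambda}\ge e^{-1}$. Lemma~\ref{lem:lc}(c) then gives $\sup\pi_{t+1}\le e^{7d}\sup\pi_t$. Steps are taken only when $\vol(K)\sup\pi_t\le e^H$, so every density reached in the epoch satisfies
\[
\vol(K)\sup\pi_t\le e^{H+7d}.
\]
Define $q_t=\ln\big(\vol(K)\pi_t(x^\circ)\big)$, so that $q_0=0$. Applying Lemma~\ref{lem:lc}(c) once more,
\begin{equation}\label{eq:dist}
\|x^\circ-x_t\|_t^*\le H+13d-q_t .
\end{equation}

\subsection{Main Line of Reasoning}
We now bound $q_t$ from below. Put
\begin{align*}
\nu_{i,t}&=\ip{v_{i,t}}{x^\circ-x_t}, & \nu_t&=\textstyle\sum_i\nu_{i,t},\\
\rho_t&=\ip r{x^\circ-x_t}, & R_t&=-(\rho_t+\nu_t).
\end{align*}
Then
\begin{equation}\label{eq:R}
R_t=F(x_t)-\sum_i\ell_{i,t}(x^\circ)\ge F(x_t)-F(x^\circ)\ge-\lambda .
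\end{equation}
Both $x^\circ$ and $x_t$ lie in $K$, so $|\rho_t|\le2$. Since $F(x^\circ)\le U+\lambda$, inequality~\eqref{eq:onesided} gives
\begin{equation}\label{eq:pos}
\sum_i(\nu_{i,t})_+\le F(x^\circ)-\ell(x^\circ)\le2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:abs}
\sum_i|\nu_{i,t}|=2\sum_i(\nu_{i,t})_+-\nu_t\le6+R_t .
\end{equation}

Let $\tau$ be the first index $t$ at which $x^\circ\notin E_t$ or no step is taken. It is a stopping time. For $t<\tau$, define
\[
X_t=\psi(\nu_{I,t}/\sigma_{I,t})+\lambda b_t .
\]
Because $x^\circ\in E_t$, we have $|X_t|\le2\Lambda$. For the same reason, the rounding~\eqref{eq:round} changes the value of $\psi$ at $x^\circ$ by at most $\gamma$. With~\eqref{eq:gain}, this gives
\begin{equation}\label{eq:inc}
\begin{aligned}
q_{t+1}-q_t&=-h_t(x^\circ)-\ln\EE_{\pi_t}e^{-h_t}\\
&\ge\eta\big[\gamma-s_t(\rho_t+2\lambda)-X_t\big].
\end{aligned}
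\end{equation}
Here we also used $|a_t-s_t|\le\lambda s_t$ and $|\rho_t|\le2$.

Write $\EE_t$ for expectation over $I$ given the past. The function $\psi$ is positively homogeneous, and $\EE_tb_t\le s_t$. By~\eqref{eq:pos} and~\eqref{eq:abs},
\begin{align*}
\EE_tX_t&\le s_t(\nu_t+3\lambda),\\
\EE_tX_t^2&\le2\Lambda\,\EE_t|X_t|\le4\Lambda s_t(6+R_t).
\end{align*}
Take $\theta=\lambda/(4\Lambda)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\EE_te^{\theta X_t}\le\exp\big(\theta s_t(\nu_t+9\lambda+\lambda R_t)\big).
\]
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-J}$, for all $t\le\tau$,
\[
\sum_{j<t}X_j\le\sum_{j<t}s_j(\nu_j+9\lambda+\lambda R_j)+J/\theta .
\]
We work on this event from now on.

For large $C_2$ we have $\eta J/\theta\le\gamma\Lambda/4$. Put $\tilde R_j=R_j+\lambda$, which is nonnegative by~\eqref{eq:R}. Summing~\eqref{eq:inc} and using $\rho_j+\nu_j=-R_j$, we get for all $t\le\tau$
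\begin{equation}\label{eq:key}
q_t\ge\eta\sum_{j<t}s_j\big[(1-\lambda)\tilde R_j-12\lambda\big]
+\gamma\eta t-\frac{\gamma\Lambda}4 .
\end{equation}

Since $s_j\le1$ and $\eta\tau\le\Lambda$, it follows that
\[
q_\tau\ge-12\lambda\Lambda-\gamma\Lambda/4\ge-\Lambda/2 .
\]
For large $C_1$ we have $H+13d\le\Lambda/2$, so~\eqref{eq:dist} gives $x^\circ\in E_\tau$. Hence $\tau$ is the last index of the epoch, and $x^\circ$ lies in every $E_t$. If the epoch ends in a shrink, the proof is complete.

\subsection{The Refresh}
Otherwise $\tau=T$, $q_T\le H=\gamma\Lambda/4$, and $x^\circ\in K'$. As $\eta T=\Lambda$, inequality~\eqref{eq:key} yields
\[
(1-\lambda)\sum_{t<T}s_t\tilde R_t+\frac{\gamma T}2\le12\lambda\sum_{t<T}s_t .
\]
Both terms on the left are nonnegative. With $(1-\lambda)s_t\le a_t\le s_t$ and $\lambda=1/64$, we conclude that
\[
A\ge\gamma T,\qquad
\frac1A\sum_{t<T}a_t\tilde R_t\le\frac{12\lambda}{(1-\lambda)^2}\le\frac14 .
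\]
By convexity of $F$ and the identity in~\eqref{eq:R},
\begin{equation}\label{eq:gap}
F(z^+)-\sum_i\bar\ell_i(x^\circ)\le\frac14 .
\end{equation}

\emph{There is no range abort.}
By~\eqref{eq:pos}, each $(f_i-\ell_i)(x^\circ)$ lies in $[0,2]$. By~\eqref{eq:gap}, each $(f_i-\bar\ell_i)(x^\circ)$ lies in $[0,\frac14+\lambda]$. Thus $|(\bar\ell_i-\ell_i)(x^\circ)|\le2$. For $x\in K'$ we have $\|x-x^\circ\|_t^*\le2\Lambda$, and also $a_t\|v_{i,t}\|_t\le1$. Therefore
\[
|(\bar\ell_i-\ell_i)(x)|\le2+2\Lambda T/A\le Q .
\]
Also $z^+\in K$, and~\eqref{eq:gap} gives $F(z^+)\le U+\lambda+\frac14$. Hence
\[
0\le(f_i-\ell_i)(z^+)\le F(z^+)-\ell(z^+)\le2\le Q .
\]

\emph{The point $x^\circ$ survives.}
By~\eqref{eq:refresh} and~\eqref{eq:gap},
\[
U^+-\ell^+(x^\circ)\le\tfrac14+\tfrac18+\tfrac18=\tfrac12 .
\]
In the other direction, $\ell^+(x^\circ)\le F(x^\circ)\le U^++\lambda$. So $x^\circ\in K^+$. \qed

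\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Number of epochs.}
There are at most $\lceil\log_2(2m/\epsilon)\rceil\le N$ refreshes. By Lemma~\ref{lem:epoch}(a) and the volume abort, there are at most $N$ shrinks. So there are at most $2N$ epochs.

\smallskip\emph{Correctness.}
Choose $x^*\in\W$ with $F(x^*)\le F^*+\epsilon/160$, and let
\[
\W^\circ=x^*+\frac{\epsilon}{160m}(\W-x^*).
\]
Since $0\le F\le m$, convexity gives $F\le F^*+\epsilon/80$ on $\W^\circ$. Let $\W^\bullet=x^*+\frac14(\W^\circ-x^*)$. On this smaller set,
\[
F\le F^*+\frac{\epsilon}{160}+\frac{\epsilon}{640}=F^*+\frac{\epsilon}{128},
\]
which is at most $F^*+\lambda\Delta$ whenever $\Delta>\epsilon/2$.

For the analysis only, draw $x^\circ$ uniformly from $\W^\bullet$, independently of the protocol. Condition on $x^\circ$ and apply Lemma~\ref{lem:epoch}(b) to each epoch in turn. Except with probability $2Ne^{-J}=\delta/2$, there is no range abort and $x^\circ$ lies in every set that is formed.

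Now condition on the run of the protocol instead. If it ends in a volume abort, the offending set contains $x^\circ$ with probability at most
\[
\frac{e^{-Nd}\vol\W}{\vol\W^\bullet}
=\Big(\frac{640m}{\epsilon e^{N}}\Big)^d\le\frac\delta2 .
\]
The last inequality holds because $N\ge9$, so $e^N\ge4\cdot2^N\ge1280m/(\epsilon\delta)$.

Thus, with probability at least $1-\delta$, the protocol ends without aborting, in a valid state with $x^\circ\in K$ and $\Delta\le\epsilon/2$. In that case
\[
F(z)\le U\le\ell(x^\circ)+\Delta\le F(x^\circ)+\epsilon/2\le F^*+\epsilon .
\]

\smallskip\emph{Bits.}
Each number in a refresh is at most $Q+1$ in absolute value and lies on a grid of spacing at least $1/(8m(d+1))$. A refresh therefore costs $O(md\LL)$ bits, including abort flags.

The vector $\Sigma_t^{1/2}v_{I,t}/\sigma_{I,t}$ lies in the unit ball. Rounding its coordinates to multiples of $\gamma/(2\Lambda\sqrt d)$ achieves~\eqref{eq:round} with $O(d\LL)$ bits. The index $I$ takes $O(\LL)$ bits.

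It remains to bound the scores. The function $\ell_{i,t}-f_i(x_t)$ has mean zero under $\pi_t$ and is at most $1$ on $K$. By Lemma~\ref{lem:lc}(a), $\|\nabla\ell_{i,t}\|_t\le1/c_0$. Each refresh changes $\ell_i$ by $O(dQ\Delta)$ on the remaining set, and the values of $\Delta$ at the refreshes sum to at most $2m$. Hence
\[
\|\nabla\ell_i\|_t\le\sup_K|\ell_i|=O(mdQ).
\]
Since $\Delta>\epsilon/2$, each announced exponent is $O(\log(2md/\epsilon))$ and takes $O(\LL)$ bits.

A step thus costs $O((m+d)\LL)$ bits. There are at most $2N$ epochs, each with at most $T=O(d\LL^2)$ steps and one refresh. The stated bounds follow. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For a random vector $Y$ in $\RR^d$, let $M(Y)$ be the essential supremum of its density. Bobkov and Chistyakov~\cite{BC} proved that, for independent $Y_i$,
\begin{equation}\label{eq:bc}
M\Big(\sum_iY_i\Big)^{-2/d}\ge\frac1e\sum_iM(Y_i)^{-2/d}.
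\end{equation}

Suppose a protocol uses $B$ bits. Draw the $\xi_i$ independently and uniformly from $\W$, and fix the coins so that the success probability is still at least $2/3$. Each of the at most $2^B$ transcripts corresponds to a product set $P_1\times\dots\times P_m$ of inputs, with a fixed output $z$.

Transcripts with conditional success probability below $1/2$ contribute at most $1/2$ to the success probability. Transcripts of probability below $2^{-B}/6$ contribute less than $1/6$. So some transcript is of neither kind. Condition on it. The $\xi_i$ are then independent and uniform on the sets $P_i$.

Since
\[
F(z)-F^*=\frac1{4md}\Big\|mz-\sum_i\xi_i\Big\|_2^2,
\]
the sum $Y=\sum_i\xi_i$ lies in a fixed ball of radius $2\sqrt{md\epsilon}$ with probability at least $1/2$. This ball has volume at most $(8\pi em\epsilon)^{d/2}$, so $M(Y)^{-2/d}\le32\pi em\epsilon$. By~\eqref{eq:bc},
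\[
\frac1m\sum_i\big(2^{-d}\vol P_i\big)^{2/d}\le8\pi e^2\epsilon\le186\,\epsilon .
\]
The AM--GM inequality now gives
\[
\frac{2^{-B}}6\le\prod_i2^{-d}\vol P_i\le(186\,\epsilon)^{md/2},
\]
which is the claimed bound. \qed

\end{document}
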